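# On the Limits of Epoch-Level Acceleration for Randomized Coordinate Descent in Large Matrix Completion

Claude

*Autonomous unpublished manuscript*

***Abstract*—Randomized coordinate descent for matrix completion can be accelerated by a momentum step between epochs. The resulting rate depends on the smallest eigenvalue of a matrix built from the unknown solution. Callahan, Vu, and Raich predicted that, for large problems, this rate depends only on the sampling rate, the relative rank, and the shape. We prove this prediction and give the limit explicitly. We assume that the rank is proportional to the dimensions, the singular vectors are delocalized, and entries are observed independently at a fixed rate above the degrees-of-freedom threshold. We then bound from below the linearized mean error of every epoch-level extrapolation scheme whose coefficients do not depend on the sampled coordinates. For ranks up to half the smaller dimension and an explicit range of sampling rates, no such scheme improves the limiting convergence exponent of momentum by more than a factor of three. Finally, an example shows that without delocalization the prediction fails, and so does every rule that tunes the momentum from the mask alone.**

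***Index Terms*—coordinate descent, lower bounds, matrix completion, momentum, random matrices.**

## I. Introduction

In matrix completion, a rank-$r$ matrix $\boldsymbol M\in\mathbb R^{m\times n}$ is observed on a mask $\Omega$ of $s$ entries. A common approach is to solve

$$\min_{\boldsymbol A\in\mathbb R^{m\times r},\,\boldsymbol B\in\mathbb R^{n\times r}}\ \tfrac12\|\mathcal P_\Omega(\boldsymbol A\boldsymbol B^\top-\boldsymbol M)\|_F^2,$$

where $\mathcal P_\Omega$ sets unobserved entries to zero. Randomized coordinate descent (RCD) costs $O(sr)$ operations per epoch on this problem [1]. Callahan, Vu, and Raich [2] added momentum between epochs and expressed the rate of the mean error through a matrix $\boldsymbol Q$ that depends on $\boldsymbol M$. They tune the momentum on random matrices with the same mask. Their Remark 2 predicts that the spectrum of $\boldsymbol Q$ has a limit that determines the rate, and they leave a solution-independent formula for future work. Such a formula is also what one needs to decide how much acceleration remains possible.

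A related prediction for iterative hard thresholding appears in [3]. Recent recovery guarantees [4], [5] are order-wise and do not identify such limits. The problem reduces to the spectrum of a random principal submatrix of a structured matrix. For projections and frames, limiting eigenvalue distributions of this kind are known [6]–[8] and agree with free compression [9]. A limiting distribution is not enough here, because a single outlying eigenvalue sets the rate. Outliers are excluded in [10] for matrices conjugated by a full Haar unitary, and [8] gives a sufficient condition for convergence of the top eigenvalue in a special case. We know of no such result that covers the Kronecker structure of matrix completion.

**Contributions.** For proportional rank, random masks, and delocalized singular vectors, we determine the limiting spectrum and prove that there are no outliers (Theorem 1). We deduce the best linearized mean error of epoch-level schemes and bound their advantage over momentum (Theorem 2). We also construct matrices with the same mask, singular values, and limiting eigenvalue distribution but arbitrarily different rates (Theorem 3).

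The main proof deletes entries at random while moving the spectral parameter. This is the method of random characteristics [11], applied to the process of taking minors (see [12]). Our additions are two potential functions that control the entries and the norm of the resolvent along this process.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{\max}$ for the largest absolute entry. The principal submatrix of $\boldsymbol K$ on $\Omega$ is $\boldsymbol K_\Omega$. "With high probability" (w.h.p.) means with probability tending to one.

## II. Background

### A. The mean error of RCD

Fix a reduced singular value decomposition $\boldsymbol M=\boldsymbol U\boldsymbol\Sigma\boldsymbol V^\top$. An epoch consists of $N=(m+n)r$ independent coordinate updates. The tangent space $\mathcal T=\{\boldsymbol U\boldsymbol X+\boldsymbol X'\boldsymbol V^\top\}$ has dimension $d=(m+n-r)r$. Let the columns of $\boldsymbol Z$ be an orthonormal basis of its vectorization, let $\boldsymbol S$ select the observed entries, and put $\boldsymbol G=\boldsymbol Z^\top\boldsymbol S\boldsymbol S^\top\boldsymbol Z$.

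List the vectors $\boldsymbol v_j\otimes\boldsymbol e_i$ and $\boldsymbol e_i\otimes\boldsymbol u_j$ as $\boldsymbol f_1,\dots,\boldsymbol f_N$. The matrix $\boldsymbol Q$ of [2, Eq. (6)] is $\boldsymbol L/N$, where

$$\boldsymbol L=\sum_{c=1}^N\frac{\boldsymbol G^{1/2}\boldsymbol Z^\top\boldsymbol f_c\boldsymbol f_c^\top\boldsymbol Z\boldsymbol G^{1/2}}{\|\boldsymbol G^{1/2}\boldsymbol Z^\top\boldsymbol f_c\|^2}.\tag{1}$$

All our convergence statements concern the recursion of [1], [2] linearized at the solution. In it, an epoch multiplies the error $\boldsymbol\delta\in\mathbb R^d$ by an independent random matrix with mean $\boldsymbol T=(\boldsymbol I-\boldsymbol L/N)^N$.

With momentum $\beta$ applied every $t$ epochs, each eigenvalue $y$ of $\boldsymbol T^t$ contributes the roots of

$$z^2-(y+\beta)z+\beta=0\tag{2}$$

to the mean recursion. For $\rho_t=\|\boldsymbol T^t\|$, the optimal coefficient is $\beta^*=(1-\sqrt{1-\rho_t})^2$, with spectral radius $\sqrt{\beta^*}$ [2]. The *exponent* of a method is minus the logarithm of its rate per epoch.

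### B. The large-matrix regime

**Assumption 1.** *Fix $a,b\in(0,1)$, $\kappa>0$, and $p\in(p_*,1)$, where $p_*=a+b-ab$. Let $r\to\infty$ with $m=r/a+O(1)$ and $n=r/b+O(1)$. The matrices $\boldsymbol M$ are deterministic and delocalized, meaning that*

$$\|\boldsymbol U\|_{\max},\ \|\boldsymbol V\|_{\max}\le n^{-\kappa},\tag{3}$$

$$\|\boldsymbol U\boldsymbol U^\top-a\boldsymbol I\|_{\max},\ \|\boldsymbol V\boldsymbol V^\top-b\boldsymbol I\|_{\max}\le n^{-\kappa}.\tag{4}$$

*Each entry is observed independently with probability $p$.*

Since $d/(mn)\to p_*$, the condition $p>p_*$ says that observations outnumber degrees of freedom. By concentration on the orthogonal group, Haar-distributed $\boldsymbol U,\boldsymbol V$ satisfy (3) and (4) w.h.p. for any $\kappa<1/2$. Conditioning therefore extends our results to products of independent standard Gaussian factors. In the notation of [2], the limits of $\rho_s$, $1-(1-\rho_r)^2$, and $n/m$ are $p$, $p_*$, and $a/b$.

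### C. The limiting set

The following is a special case of the description of free convolution powers in [13], [14]. We derive the facts that we use. Put

$$\mu_0=(1-a)(1-b),\qquad \mu_1=a+b-2ab,\qquad \mu_2=ab,$$

and define

$$F(x)=\Big(\sum_{j=0}^2\frac{\mu_j}{x-j}\Big)^{-1}=\frac{x(x-1)(x-2)}{x^2-(3-a-b)x+2\mu_0},\qquad h(x)=\frac{x-(1-p)F(x)}{p}.$$

The function $1/F$ decreases between its poles. Hence $F$ has poles $\xi_1\in(0,1)$ and $\xi_2\in(1,2)$, with negative residues $-w_1,-w_2$. Set $\theta=(1-p)/p$ and $\sigma^2=a(1-a)+b(1-b)$. Polynomial division gives

$$h(x)=x+\theta\Big(a+b+\sum_{j=1}^2\frac{w_j}{x-\xi_j}\Big),\tag{5}$$

$$w_1+w_2=\sigma^2,\qquad w_1\xi_2+w_2\xi_1=2\mu_0(a+b).\tag{6}$$

Let $\boldsymbol\alpha(x)$ have the two entries $\sqrt{\theta w_j}/(x-\xi_j)$. For real $x,y$,

$$h(y)-h(x)=(y-x)\big(1-\boldsymbol\alpha(x)^\top\boldsymbol\alpha(y)\big),\qquad h'(x)=1-\|\boldsymbol\alpha(x)\|^2.\tag{7}$$

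By Cauchy–Schwarz, $h$ is strictly increasing on $\{h'\ge0\}$. The function $\|\boldsymbol\alpha\|^2$ is convex between its poles and monotone outside them. Thus $\mathcal U=\{x\in\mathbb R:h'(x)>0\}$ consists of a ray $(-\infty,x_-)$ to the left of $\xi_1$, a ray to the right of $\xi_2$, and at most one interval between the poles.

It follows that $\mathcal B=\mathbb R\setminus h(\mathcal U)$ consists of one or two nondegenerate compact intervals. Write $[\lambda_-,\lambda_1]$ for the lowest one.

For $j\in\{0,1,2\}$ we have $h(j)=j/p$ and $F'(j)=1/\mu_j$. So $j\in\mathcal U$ exactly when $\mu_j>1-p$. In particular $0\in\mathcal U$, which gives $x_->0$ and $\lambda_-=h(x_-)>0$. Finally, set

$$\Lambda=\mathcal B\cup\{j/p:\ j\in\{1,2\},\ \mu_j>1-p\},\qquad\lambda_+=\max\Lambda.$$

By the monotonicity of $h$, $\min\Lambda=\lambda_-$.

## III. Main Results

**Theorem 1.** *Under Assumption 1, the empirical eigenvalue distribution of $\boldsymbol L$ converges weakly in probability to a law $\nu$ that depends only on $(a,b,p)$ and has support $\Lambda$. The spectrum of $\boldsymbol L$ converges to $\Lambda$ in Hausdorff distance, in probability. In particular,*

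$$\lambda_{\min}(\boldsymbol L)\to\lambda_-=\max_{0\le x<\xi_1}h(x),\qquad\rho_t\to e^{-t\lambda_-}\tag{8}$$

*for every fixed $t$. For fixed $a,b$ and $p\downarrow p_*$,*

$$\lambda_-\sim\frac{(p-p_*)^2}{2p_*(1-p_*)(2a+2b-3ab)}.\tag{9}$$

Thus, under Assumption 1, the optimal momentum coefficient can be computed in the limit from a scalar maximization. With $t=1$, the limiting exponent of the method of [2] is

$$\gamma_{\rm mom}=-\log\big(1-\sqrt{1-e^{-\lambda_-}}\big).$$

To see how far this can be improved, we allow unlimited memory and time-varying coefficients. An *epoch-level scheme* starts each epoch from an affine combination of the initial point and the outputs of earlier epochs. After $k$ epochs it returns another such combination, with error $\boldsymbol\delta_k$. The coefficients may depend on $\boldsymbol M$, $\Omega$, and $\boldsymbol\delta_0$, but not on the sampled coordinates. This class contains the method of [2] for every $t$ and $\beta$. Define

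$$\varepsilon_k=\max_{\|\boldsymbol\delta_0\|=1}\ \inf_{\text{schemes}}\|\mathbb E\boldsymbol\delta_k\|,\qquad\gamma(\lambda)=2\operatorname{arsinh}\sqrt{\frac{e^{\lambda_-}-1}{1-e^{-(\lambda-\lambda_-)}}},$$

where the expectation is over the sampled coordinates.

**Theorem 2.** *Under Assumption 1, for each fixed $k$, $\varepsilon_k$ converges in probability to*

$$\varepsilon_k^\infty=\min_{\deg P\le k,\ P(1)=1}\ \max_{\lambda\in\Lambda}|P(e^{-\lambda})|.$$

*This limit satisfies*

$$\frac1{\cosh(k\gamma(\lambda_1))}\le\varepsilon_k^\infty\le\frac1{\cosh(k\gamma(\lambda_+))},\tag{10}$$

*with equality throughout if $\Lambda$ is an interval. Moreover:*

*(i) If $a+b\le1$ and $p\le 8\sigma^2/(1+8\sigma^2)$, then $\varepsilon_k^\infty\ge e^{-3k\gamma_{\rm mom}}$ for all $k$.*

*(ii) For any fixed $a,b$, as $p\downarrow p_*$, the three exponents $\gamma_{\rm mom}$, $\gamma(\lambda_1)$, and $\gamma(\lambda_+)$ are $\Theta(p-p_*)$, and $\liminf\gamma(\lambda_+)/\gamma_{\rm mom}\ge2$.*

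**Remark 1.** If $a,b\le1/2$, then $\mu_0\ge1/4$ and $\sigma^2>p_*/2$, so $p_*<8\sigma^2/(1+8\sigma^2)$. The range in (i) is then nonempty, and as $p\downarrow p_*$ the best improvement over momentum lies between a factor of two and a factor of three. By Jensen's inequality, the lower bounds also hold for $\mathbb E\|\boldsymbol\delta_k\|$. The upper bounds concern only the mean.

The last result shows that (4) cannot be dropped.

**Theorem 3.** *Let Assumption 1 hold and fix $\zeta\ge1$. There are rank-$r$ matrices $\boldsymbol M_\zeta$ with the same size and singular values as $\boldsymbol M$ and the following property. For the same mask, the empirical eigenvalue distribution of the corresponding $\boldsymbol L_\zeta$ still converges to $\nu$, but w.h.p.*

$$\frac{\lambda_-}{3\zeta^2}\le\lambda_{\min}(\boldsymbol L_\zeta)\le\frac3{ap\zeta^2}.\tag{11}$$

*For $t=1$ and sufficiently large $\zeta$, w.h.p. every $\beta\in[0,1)$ attains, on one of $\boldsymbol M$ and $\boldsymbol M_\zeta$, at most $C\zeta^{-1/2}$ times the exponent of the optimal coefficient for that matrix. Here $C$ depends only on $(a,b,p)$.*

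In this regime the usual coherence parameter of every matrix is at most $\max(1/a,1/b)+o(1)$. Bounded coherence and a bounded condition number therefore do not justify tuning from the mask alone.

## IV. Spectral and Error Analysis

Throughout, $\eta=n^{-\kappa/2}$, $D=mn$, and $n$ is sufficiently large.

### A. Reduction to a random principal submatrix

Let $\boldsymbol P_U=\boldsymbol U\boldsymbol U^\top$, $\boldsymbol P_V=\boldsymbol V\boldsymbol V^\top$, and

$$\boldsymbol K=\sum_c\boldsymbol f_c\boldsymbol f_c^\top=\boldsymbol P_V\otimes\boldsymbol I_m+\boldsymbol I_n\otimes\boldsymbol P_U.$$

This $D\times D$ matrix has the same range as $\boldsymbol Z$. Its eigenvalues are $0,1,2$, with spectral projections

$$\boldsymbol\Pi_0=(\boldsymbol I-\boldsymbol P_V)\otimes(\boldsymbol I-\boldsymbol P_U),\qquad\boldsymbol\Pi_2=\boldsymbol P_V\otimes\boldsymbol P_U,\qquad\boldsymbol\Pi_1=\boldsymbol I-\boldsymbol\Pi_0-\boldsymbol\Pi_2.$$

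By (4),

$$\|\boldsymbol\Pi_j-\mu_j\boldsymbol I\|_{\max}\le4\eta^2.\tag{12}$$

**Lemma 1.** *Let $\boldsymbol L^\circ=p^{-1}\boldsymbol G^{1/2}\boldsymbol Z^\top\boldsymbol K\boldsymbol Z\boldsymbol G^{1/2}$. Even without (4), w.h.p. $(1-o(1))\boldsymbol L^\circ\preceq\boldsymbol L\preceq(1+o(1))\boldsymbol L^\circ$, and the eigenvalues of $\boldsymbol L^\circ$ are the $d$ largest eigenvalues of $\boldsymbol K_\Omega/p$.*

*Proof.* Since $\boldsymbol Z\boldsymbol Z^\top\boldsymbol f_c=\boldsymbol f_c$, the denominators in (1) equal $\|\boldsymbol S^\top\boldsymbol f_c\|^2$. Each is a weighted sum of independent Bernoulli variables. The weights sum to one and, by (3), are at most $n^{-2\kappa}$. By Hoeffding's inequality, all denominators are within $\eta$ of $p$ with probability at least $1-2Ne^{-2n^\kappa}$.

Next, $\boldsymbol K=\boldsymbol Z\boldsymbol Z^\top\boldsymbol K\boldsymbol Z\boldsymbol Z^\top$. Cyclically permuting factors shows that $p\boldsymbol L^\circ$ and $\boldsymbol K_\Omega=\boldsymbol S^\top\boldsymbol K\boldsymbol S$ have the same nonzero eigenvalues. Finally, $s\ge d$ w.h.p. ∎

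### B. The resolvent under random deletions

Start with all $D$ entries and delete each independently at rate one. Let $\Omega_u$ be the set remaining at time $u$. At $\bar u=\log(1/p)$ it has the law of $\Omega$. For $\operatorname{Im}z_0>0$, define

$$g_0=\sum_j\frac{\mu_j}{j-z_0}=-\frac1{F(z_0)},\qquad g_u=e^ug_0,\qquad z_u=z_0+\frac{1-e^{-u}}{g_0}.$$

Then $\partial_uz_u=1/g_u$ and $z_{\bar u}=p\,h(z_0)$. Since $\operatorname{Im}g_0>0$, $\operatorname{Im}z_u$ decreases. Put

$$\boldsymbol R_u=(\boldsymbol K_{\Omega_u}-z_u\boldsymbol I)^{-1},\qquad\boldsymbol Y_u=\boldsymbol R_u-g_u\boldsymbol I.$$

**Lemma 2.** *Suppose that $z_0$, which may depend on $n$, satisfies*

$$\operatorname{dist}(z_0,\{0,1,2\})\ge1/C_0,\qquad|g_0|\ge1/C_0,\qquad\operatorname{Im}g_0+\eta\le C_0\operatorname{Im}z_{\bar u}\tag{13}$$

*for a constant $C_0$. Then w.h.p., for all $u\in[0,\bar u]$,*

$$\|\boldsymbol Y_u\|_{\max}<\eta,\qquad\|\boldsymbol R_u\|<\eta^{-1/4}.\tag{14}$$

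*Proof.* Constants $C$ depend only on $a,b,p,\kappa,C_0$. We omit the subscript $u$, and indices run over the remaining entries. Let $\tau$ be the first time that (14) fails. The resolvent satisfies $\sum_j|R_{cj}|^2=\operatorname{Im}R_{cc}/\operatorname{Im}z$. So before $\tau$, (13) gives

$$|R_{cc}|\ge1/C,\qquad\sum_j|R_{cj}|^2\le C,\qquad\sum_j|Y_{cj}|^2\le C.\tag{15}$$

Between deletions, $\partial_u\boldsymbol R=\boldsymbol R^2/g$. By the Schur complement formula, deleting $c$ adds

$$\boldsymbol\Delta_c=-\boldsymbol R\boldsymbol e_c\boldsymbol e_c^\top\boldsymbol R/R_{cc}$$

to $\boldsymbol R$. This makes row and column $c$ zero, and they are then discarded. The generator of the process is

$$\mathcal A\phi=\partial_u\phi+\sum_c\big[\phi(u,\Omega_u\setminus\{c\})-\phi(u,\Omega_u)\big].$$

If $\phi\ge0$ and $\mathcal A\phi\le B\phi$ before $\tau$, with $B\ge0$, then Dynkin's formula gives

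$$\mathbb E\phi_{\tau\wedge\bar u}\le e^{B\bar u}\phi_0.\tag{16}$$

*Step 1: the entries.* Let $q=4\log D/\log\log D$. Then $D^{2/q}=\sqrt{\log D}\le q$ and $e^{Cq}=n^{o(1)}$. Consider

$$\Phi=\sum_{i,j}|Y_{ij}|^q.$$

Deleting $i$ or $j$ removes the $(i,j)$ term, which contributes a nonpositive amount to $\mathcal A\Phi$. Deleting any other $c$ changes $Y_{ij}$ by $(\boldsymbol\Delta_c)_{ij}=-Y_{ic}Y_{cj}/R_{cc}$. Since $\partial_u\boldsymbol Y=\boldsymbol Y^2/g+2\boldsymbol Y$, the total first-order change of $Y_{ij}$ is

$$2Y_{ij}+\frac1g\sum_{c\in\{i,j\}}Y_{ic}Y_{cj}+\sum_{c\notin\{i,j\}}\frac{Y_{ic}Y_{cj}Y_{cc}}{gR_{cc}}.$$

By (15) and Cauchy–Schwarz, its modulus is at most $C\|\boldsymbol Y\|_{\max}\le C\Phi^{1/q}$. By Hölder's inequality, the first-order terms of $\mathcal A\Phi$ therefore sum to at most

$$Cq\,\Phi^{1/q}\sum_{i,j}|Y_{ij}|^{q-1}\le Cq\,D^{2/q}\Phi\le Cq^2\Phi.$$

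For the remainder, fix $c\notin\{i,j\}$ and let $y=\max(|Y_{ij}|,|Y_{cj}|)$. The jump $\Delta=(\boldsymbol\Delta_c)_{ij}$ satisfies $|\Delta|\le C|Y_{ic}|y\le y/q$. The Taylor remainder of $|Y_{ij}+\Delta|^q$ is at most

$$q^2(|Y_{ij}|+|\Delta|)^{q-2}|\Delta|^2\le Cq^2|Y_{ic}|^2\big(|Y_{ij}|^q+|Y_{cj}|^q\big).$$

Sum over $i,j,c$, using (15) for the sum over $c$ in the first term and over $i$ in the second. The total is at most $Cq^2\Phi$. Hence $\mathcal A\Phi\le Cq^2\Phi$.

By (12), $\Phi_0\le D^2(C\eta^2)^q$. By (16) and Markov's inequality, the probability that $\tau\le\bar u$ and $\|\boldsymbol Y_\tau\|_{\max}\ge\eta$ is at most $(Cq\,e^{Cq}\eta)^q\to0$.

*Step 2: the norm.* Fix an integer $\ell>8/\kappa$ and consider

$$\Psi=D+\operatorname{tr}(\boldsymbol R^*\boldsymbol R)^\ell.$$

Expand the value of $\Psi$ after deleting $c$ in powers of $\boldsymbol\Delta_c$ and $\boldsymbol\Delta_c^*$. The first-order terms of $\mathcal A\Psi$ form the derivative of $\Psi$ in the direction

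$$\boldsymbol R^2/g+\sum_c\boldsymbol\Delta_c=\boldsymbol R\boldsymbol J\boldsymbol R,\qquad\boldsymbol J=\operatorname{diag}\big(Y_{cc}/(gR_{cc})\big).$$

This derivative is at most $2\ell\|\boldsymbol J\boldsymbol R\|\Psi\le C\eta^{3/4}\Psi$.

Now take a term with $j\ge2$ factors $\boldsymbol\Delta_c$ or $\boldsymbol\Delta_c^*$. These have rank one, so the trace of the term has modulus

$$|R_{cc}|^{-j}\prod_{i=1}^j|(\boldsymbol W_i)_{cc}|.$$

Here $\boldsymbol W_i$ is a product of $k_i+2$ factors $\boldsymbol R$ or $\boldsymbol R^*$, with $k_i\ge0$ and $\sum_ik_i=2\ell-j$. Because $\boldsymbol R$ is normal, $|(\boldsymbol W_i)_{cc}|\le\chi_{k_i}$, where $\chi_k=(|\boldsymbol R|^{k+2})_{cc}$ and $|\boldsymbol R|=(\boldsymbol R^*\boldsymbol R)^{1/2}$.

The numbers $\chi_k$ are the moments of a positive measure on $[0,\infty)$. Its mass $\chi_0$ is at most $C$ by (15). Hölder's inequality and $j\ge2$ give

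$$\prod_i\chi_{k_i}\le\chi_0^{\,j-1}\chi_{2\ell-j}\le C\big(1+(|\boldsymbol R|^{2\ell})_{cc}\big).$$

Summing over $c$ and over the at most $4^\ell$ terms yields $\mathcal A\Psi\le C\Psi$.

By (13), $\Psi_0\le CD$. By (16), the probability that $\tau\le\bar u$ and $\|\boldsymbol R_\tau\|\ge\eta^{-1/4}$ is at most $CD\eta^{\ell/2}\to0$. Together with Step 1, this proves the lemma. ∎

The next lemma counts eigenvalues exactly, in the spirit of [15].

**Lemma 3.** *Fix $x\in\mathcal U\setminus\{0,1,2\}$. W.h.p., $h(x)$ is not an eigenvalue of $\boldsymbol K_\Omega/p$, and the following holds. If $F(x)>0$, then $\boldsymbol K_\Omega/p$ has as many eigenvalues above $h(x)$ as $\boldsymbol K$ has above $x$. If $F(x)<0$, the same is true with "below" in place of "above".*

*Proof.* Take $z_0=x+\mathrm i\eta$. Then $g_0=-1/F(x)+O(\eta)$ and $\operatorname{Im}z_{\bar u}=p\,h'(x)\eta+O(\eta^2)$. Since $h'(x)>0$, (13) holds. We work on the event (14).

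The real path $x_u=x-(1-e^{-u})F(x)$ runs from $x$ to $p\,h(x)$ and stays within $O(\eta)$ of $z_u$. Hence $\boldsymbol K_{\Omega_u}-x_u\boldsymbol I$ is invertible, and its inverse is within $O(\eta^{1/2})$ of $\boldsymbol R_u$. Every diagonal entry of this inverse therefore has the sign of $-F(x)$. These facts also hold for left limits in $u$.

Between deletions, no eigenvalue crosses $x_u$. When $c$ is deleted, the Schur complement of the remaining block is the reciprocal of the $c$th diagonal entry of the inverse. By additivity of inertia, the deletion removes one eigenvalue of $\boldsymbol K_{\Omega_u}-x_u\boldsymbol I$ with the sign of $-F(x)$. The number of eigenvalues with the sign of $F(x)$ never changes. ∎

### C. Proof of Theorem 1

*The distribution.* Fix $z$ with $\operatorname{Im}z>0$. By (5), the equation $h(\omega)=z$ is a cubic whose roots sum to $z$ plus a real number. So it has a root $\omega(z)$ in the upper half-plane. Lemma 2 with $z_0=\omega(z)$ gives, in probability,

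$$\frac1s\operatorname{tr}(\boldsymbol K_\Omega/p-z\boldsymbol I)^{-1}\to\sum_j\frac{\mu_j}{j-\omega(z)}.\tag{17}$$

All eigenvalues of $\boldsymbol K_\Omega/p$ lie in $[0,2/p]$. Their empirical distribution thus converges to a law $\tilde\nu$ with Stieltjes transform (17). Removing $s-d$ zero eigenvalues and applying Lemma 1 gives the limit

$$\nu=\big(p\tilde\nu-(p-p_*)\delta_{\{0\}}\big)/p_*$$

for $\boldsymbol L$, where $\delta_{\{0\}}$ is the unit mass at zero.

*No outliers.* The complement of $\Lambda\cup\{0\}$ is $h(\mathcal U\setminus\{0,1,2\})$. On each component of $\mathcal U\setminus\{0,1,2\}$, the sign of $F$ is constant and $\boldsymbol K$ has no eigenvalue. For $x<x'$ in one component, Lemma 3 shows that w.h.p. $\boldsymbol K_\Omega/p$ has no eigenvalue in $[h(x),h(x')]$. Finitely many such intervals cover the part of $[0,2/p]$ outside any given neighborhood of $\Lambda\cup\{0\}$.

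For $x\in(0,x_-)$, we have $F(x)>0$, and $\boldsymbol K$ has exactly $d$ eigenvalues above $x$. By Lemma 3, the $d$ largest eigenvalues of $\boldsymbol K_\Omega/p$ exceed $h(x)>0$ w.h.p. By Lemma 1, the spectrum of $\boldsymbol L$ lies w.h.p. in any given neighborhood of $\Lambda$.

*The support is all of $\Lambda$.* By (5),

$$\operatorname{Im}h(\omega)=\operatorname{Im}\omega\,\big(1-\|\boldsymbol\alpha(\omega)\|^2\big).$$

Thus $\|\boldsymbol\alpha(\omega(z))\|<1$. In particular, $\omega(z)$ stays away from $\xi_1,\xi_2$, and $\omega(z)-z$ is bounded.

Let $E\notin\operatorname{supp}\tilde\nu$, and let $\omega_*$ be a limit point of $\omega(E+\mathrm iy)$ as $y\downarrow0$. The imaginary part of (17) tends to zero, so $\omega_*$ is real. It satisfies $h(\omega_*)=E$ and $h'(\omega_*)\ge0$. Hence $E$ belongs to $h(\mathcal U)$ or is one of the finitely many critical values of $h$. Since $\mathcal B$ has no isolated points, $\mathcal B\subseteq\operatorname{supp}\tilde\nu$.

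By interlacing, $\tilde\nu$ also has an atom at $j/p$ whenever $\mu_j>1-p$. Therefore $\operatorname{supp}\nu=\Lambda$. Hausdorff convergence and (8) follow.

*The threshold.* Near zero,

$$F(x)=\frac x{\mu_0}+\frac{\mu_1+\mu_2/2}{\mu_0^2}x^2+O(x^3).$$

Write $\Delta=p-p_*$, so that $1-p=\mu_0-\Delta$. Solving $(1-p)F'(x_-)=1$ gives $x_-\sim\Delta/(2\mu_1+\mu_2)$. Substitution gives $p\lambda_-\sim\Delta^2/(2\mu_0(2\mu_1+\mu_2))$, which is (9). ∎

### D. Proof of Theorem 2

The first part is the classical polynomial argument [16]. Each epoch is independent of its input. By induction, $\mathbb E\boldsymbol\delta_k=P(\boldsymbol T)\boldsymbol\delta_0$ for a polynomial with $\deg P\le k$ and $P(1)=1$. Conversely, every such polynomial is obtained by combining the initial point with the outputs of $k$ plain epochs.

The quantity $\|P(\boldsymbol T)\boldsymbol\delta_0\|^2$ is convex in $P$. It is linear in the squared eigencoordinates of $\boldsymbol\delta_0$, which range over a simplex. The minimax theorem gives $\varepsilon_k=\inf_P\|P(\boldsymbol T)\|$.

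By Theorem 1, the spectrum of $\boldsymbol T$ converges to $\{e^{-\lambda}:\lambda\in\Lambda\}$. This set contains an interval, so interpolation at $k+1$ separated eigenvalues bounds the coefficients of every $P$ with $\|P(\boldsymbol T)\|\le1$. These polynomials are therefore equicontinuous, and $\varepsilon_k\to\varepsilon_k^\infty$.

The extremal property of Chebyshev polynomials gives

$$\min_{\deg P\le k,\ P(1)=1}\ \max_{y\in[e^{-\lambda},e^{-\lambda_-}]}|P(y)|=\frac1{\cosh(k\gamma(\lambda))}.$$

Since $[\lambda_-,\lambda_1]\subseteq\Lambda\subseteq[\lambda_-,\lambda_+]$, this proves (10).

To compare with momentum, put $W=\lambda_1-\lambda_-$ and $y_0=\sqrt{1-e^{-\lambda_-}}$. Then

$$\operatorname{arsinh}\sqrt{e^{\lambda_-}-1}=\operatorname{artanh}y_0\le-\log(1-y_0)=\gamma_{\rm mom}.$$

Concavity and monotonicity of $\operatorname{arsinh}$ on $[0,\infty)$ give

$$2\operatorname{artanh}y_0\le\gamma(\lambda_+)\le\gamma(\lambda_1)\le\frac{2\gamma_{\rm mom}}{\sqrt{1-e^{-W}}}.\tag{18}$$

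It remains to bound $W$ from below. Write $\lambda_1=h(x_1)$, where $x_1>\xi_1$ and $h'(x_1)=0$. Let $A=\xi_1-x_-$ and $B=x_1-\xi_1$. Both $\boldsymbol\alpha(x_-)$ and $\boldsymbol\alpha(x_1)$ are unit vectors. Using (7), keeping only their first entries, and applying $(A+B)^3\ge\frac{27}4AB^2$, we obtain

$$W=\frac{A+B}2\|\boldsymbol\alpha(x_-)-\boldsymbol\alpha(x_1)\|^2\ge\frac{\theta w_1(A+B)^3}{2A^2B^2}\ge\frac{27\,\theta w_1}{8A}.\tag{19}$$

Since $A<\xi_1$, $W$ stays bounded away from zero as $p\downarrow p_*$. Part (ii) now follows from (9), (18), and $\gamma_{\rm mom}\sim y_0\sim\sqrt{\lambda_-}$.

For (i), suppose that $a+b\le1$. Direct expansion gives

$$2\mu_0(a+b)-\sigma^2(2-a-b)=(a-b)^2(1-a-b)\ge0.$$

Also $2-a-b\ge(3-a-b)/2=(\xi_1+\xi_2)/2$. By (6),

$$w_1\xi_2+w_2\xi_1\ge(w_1+w_2)(\xi_1+\xi_2)/2.$$

This says that $w_1\ge w_2$, so $w_1\ge\sigma^2/2$. Moreover, $1=\|\boldsymbol\alpha(x_-)\|^2\le\theta\sigma^2/A^2$. Substituting both bounds into (19) gives

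$$W\ge\tfrac{27}{16}\sqrt{\theta\sigma^2}.$$

The hypothesis on $p$ is equivalent to $\theta\sigma^2\ge1/8$. Hence $W>0.596>\log(9/5)$, and (18) gives $\gamma(\lambda_1)<3\gamma_{\rm mom}$. Part (i) follows from (10). ∎

### E. Proof of Theorem 3

We stretch one coordinate of the column space. Let $\boldsymbol E=\operatorname{diag}(\zeta,1,\dots,1)$ and

$$\boldsymbol U_\zeta=\boldsymbol E\boldsymbol U(\boldsymbol U^\top\boldsymbol E^2\boldsymbol U)^{-1/2},\qquad\boldsymbol M_\zeta=\boldsymbol U_\zeta\boldsymbol\Sigma\boldsymbol V^\top.$$

Put $\boldsymbol y=\boldsymbol U^\top\boldsymbol e_1$, so that $\|\boldsymbol y\|^2\to a$. The inverse square root above equals $\boldsymbol I-c\,\boldsymbol y\boldsymbol y^\top/\|\boldsymbol y\|^2$ for some $c\in[0,1)$. Hence $\|\boldsymbol U_\zeta\|_{\max}=O(n^{-\kappa})$, and Lemma 1 applies to $\boldsymbol M_\zeta$ with a smaller $\kappa$.

The two column spaces share a subspace of dimension $r-1$. The corresponding matrices $\boldsymbol K$ therefore differ by rank at most $2n=o(d)$. By interlacing, the limiting distribution is still $\nu$.

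Since $\boldsymbol I\preceq\boldsymbol Z^\top\boldsymbol K\boldsymbol Z\preceq2\boldsymbol I$, both problems satisfy

$$\lambda_{\min}(\boldsymbol G)\le p\,\lambda_{\min}(\boldsymbol L^\circ)\le2\lambda_{\min}(\boldsymbol G),\qquad\lambda_{\min}(\boldsymbol G)=\min_{\boldsymbol 0\ne\boldsymbol X\in\mathcal T}\frac{\|\mathcal P_\Omega\boldsymbol X\|_F^2}{\|\boldsymbol X\|_F^2}.\tag{20}$$

The tangent space at $\boldsymbol M_\zeta$ is $\boldsymbol E\mathcal T$, and multiplication by $\boldsymbol E$ commutes with $\mathcal P_\Omega$. Thus $\lambda_{\min}(\boldsymbol G_\zeta)\ge\zeta^{-2}\lambda_{\min}(\boldsymbol G)$.

In the other direction, w.h.p. some entry $(1,j)$ is unobserved. The tangent matrix $\boldsymbol X=\boldsymbol E\boldsymbol U\boldsymbol y\boldsymbol e_j^\top$ satisfies $\|\mathcal P_\Omega\boldsymbol X\|_F^2\le\|\boldsymbol y\|^2$ and $\|\boldsymbol X\|_F^2\ge\zeta^2\|\boldsymbol y\|^4$. Hence $\lambda_{\min}(\boldsymbol G_\zeta)\le(1+o(1))/(a\zeta^2)$. Combining these bounds with (20), Lemma 1, and Theorem 1 proves (11).

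The optimal momentum exponents are therefore $\Theta(1)$ on $\boldsymbol M$ and $\Theta(1/\zeta)$ on $\boldsymbol M_\zeta$. Take any $\beta\in[0,1)$.

If $1-\sqrt\beta\le\zeta^{-1/2}$, then the exponent on $\boldsymbol M$ is $O(\zeta^{-1/2})$, because the roots of (2) have product $\beta$.

Otherwise, consider (2) at the largest eigenvalue $\rho_1=1-\Theta(\zeta^{-2})$ for $\boldsymbol M_\zeta$. For large $\zeta$ we have $(1-\sqrt\beta)^2>1-\rho_1$, so the roots are real and $0\le z_2\le\sqrt\beta\le z_1$. From $(1-z_1)(1-z_2)=1-\rho_1$ we get $1-z_1=O(\zeta^{-3/2})$. The exponent on $\boldsymbol M_\zeta$ is thus $O(\zeta^{-3/2})$. In both cases the ratio to the optimal exponent is $O(\zeta^{-1/2})$. ∎

## V. Numerical Example

We evaluate the limiting formulas at the ratios used in the experiments of [2], namely $a=b=0.15$ and $p=0.29$. The values below are large-matrix limits, not simulations of their $80\times80$ problem.

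Here $p_*=0.2775$, $(\xi_1,\xi_2)\approx(0.736,1.964)$, and $(w_1,w_2)\approx(0.200,0.055)$. The derivative $h'$ is negative between the poles, and $\Lambda$ is the single interval with endpoints

$$\lambda_-\approx6.9\times10^{-4},\qquad\lambda_+\approx3.74.$$

The bounds in (10) therefore coincide.

| Method | Exponent of the mean error | Epochs per decimal digit |
|---|---|---|
| RCD without momentum | 0.00069 | about 3300 |
| Optimal momentum, $t=5$ | 0.0121 | about 190 |
| Optimal momentum, $t=1$ | 0.0266 | about 86 |
| Best epoch-level scheme | 0.0532 | about 43 |

At this relative rank, the factor-three bound of Theorem 2 holds for $0.2775<p\le0.67$.

## VI. Conclusion

For delocalized matrices of proportional rank with random masks, we determined the limiting spectrum that governs RCD and proved that it has no outliers. This gives the solution-independent rate sought in [2]. Near the sampling threshold, the best epoch-level scheme needs order $1/(p-p_*)$ epochs per digit of linearized mean error, and one momentum term already attains this order. Without delocalization, neither the limiting distribution nor the mask determines the rate. Our analysis does not cover coefficients that adapt to the sampled coordinates, extrapolation within an epoch, or the convergence of individual nonlinear runs.
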